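# Logarithmic Approximations for Sequential Observation in Tree-Augmented Bayes and Credal Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier that accepts incomplete instances can be given its attributes one at a time. This paper shows how to choose them in polynomial time when their dependences form a tree and each can be observed at unit cost. Let the number of classes be fixed. For tree-augmented naive Bayes classifiers, $O(k\log k)$ observations do as well, within any fixed additive error, as the best adaptive choice of $k$ observations. A second bound covers very small error probabilities. For tree-augmented naive credal classifiers, the final answer is obtained, up to a chosen tolerance in the dominance tests, at an expected cost within two logarithmic factors of the least cost of certifying it. Expected costs refer to a given precise model on the same tree.

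**Keywords:** Classification, Credal sets, Value of information, Sequential diagnosis, Bayesian networks.

## 1 Introduction

In diagnosis, an instance is built by asking questions, and each question is chosen in the light of the previous answers. A classifier for such a task must decide what to ask and when to stop.

*Tree-augmented naive Bayes classifiers* (TANs) describe the dependences between attributes, given the class, by a tree [8]. Fagiuoli and Zaffalon [7] replaced their local distributions with credal sets and obtained *tree-augmented naive credal classifiers* (TANCs). Their main algorithm classifies incomplete instances, so that answers are available while attributes are still being collected. It leaves the choice of those attributes to the user.

That choice is the *non-myopic value of information* problem [11]. Krause and Guestrin gave a constant-factor algorithm for selecting conditionally independent observations in advance [13]. They also computed optimal adaptive plans on chains, for rewards that decompose over the variables, and proved exact versions of the problem hard on naive Bayes models and polytrees [14]. The guarantees of [9, 4] concern tests that are determined by, or independent given, one of an explicit list of scenarios. For a TAN that list can be exponentially long. Linear threshold and score functions can be evaluated within a constant factor of the least expected cost when the attributes are independent [6, 10]. We know of no earlier approximation guarantee for the adaptive problem on general TANs or TANCs.

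This paper gives three. There are $n$ attributes, all observable at unit cost, and $m$ classes. The tree and the numbers of states are arbitrary, and all the strategies run in polynomial time.

- On a TAN, $O(m^2\varepsilon^{-4}k\log(2k/\varepsilon))$ observations suffice to simulate *every* adaptive strategy of $k$ observations within $\varepsilon$ (Theorem 1). The bound does not depend on $n$. One strategy serves all bounded losses and all credal sets for the class variable.
- If $k$ observations on average can give error probability $\delta$ on a TAN, then $O(m^2k\log n\log\log(1/\delta))$ observations on average give error $O(m^2\delta\log(1/\delta))$ (Theorem 2).
- Consider a TANC with positive local upper probabilities and positive lower class probabilities. Its answer on the complete instance can be found, up to a tolerance, within two logarithmic factors and a polynomial in $m$ of the least expected cost of certifying it (Theorem 3). Expectations are taken under a given TAN.

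All three follow from one recursion, developed in Section 3 and applied in Section 4. Several ingredients are borrowed. Keeping the unobserved parts of a tree attached to at most two observed nodes is the Steiner closure of [2, 1]. These parts behave like the arms of a branching bandit [17], except that each offers several actions, so the usual index theorem does not apply. The potential in Proposition 3 is modelled on Whittle's integral [18] and its use as a bound in [3]. Doubling phases are standard [12, 10]. The new elements are the recursion, which chooses the actions with a loss that does not compound along the tree, and the reduction of classification to it.

## 2 Basic concepts

### 2.1 Notations

The class $C$ has $m\ge2$ states. The attributes $A_1,\dots,A_n$, with $n\ge 2$, have at most $q$ states each and are the nodes of a tree. (A forest is completed by arbitrary arcs.) A TAN consists of a distribution for $C$ and, for each class $c$, a distribution $P_c$ of the attributes that factorizes along this tree. Zero probabilities are allowed.

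A *record* $e$ assigns values to some attributes, and $P_c(e)$ is the probability that the instance extends $e$. A *strategy* is a deterministic rule that, given the observations so far, names a new attribute or stops. Reaching a record on its decision tree is just the event that the instance extends that record, so ordinary conditioning applies. To run a strategy *from* $e$ is to run it with the values in $e$ supplied for free. Its final record then includes $e$.

A strategy runs in polynomial time if each step can be computed in polynomial time. Arithmetic operations, logarithms and exponentials count as unit operations.

### 2.2 Credal dominance

A TANC has a credal set $\mathcal P_C$ for the class, and a separately specified credal set for each attribute and each state of its parents. Assume that the lower class probabilities and the local upper probabilities are positive. For a complete instance $a$ and classes $c\ne c'$, put

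$$
s_{cc'}(a)=\ln\min_{P\in\mathcal P_C}\frac{P[c]}{P[c']}+\sum_{i=1}^n\ln\frac{\underline P[a_i\mid c,Pa(A_i)]}{\overline P[a_i\mid c',Pa(A_i)]}. \tag{1}
$$

By [7, formula (3)], $c$ credal-dominates $c'$ exactly when $s_{cc'}(a)>0$. Define

$$
U_t(a)=\{c' : s_{cc'}(a)\le t\text{ for all }c\ne c'\}.
$$

Then $U_0(a)$ is the output of the TANC, and a positive $t$ gives a more cautious classifier.

## 3 Observation strategies

An example shows what dependence changes. Let $n$ be even and let $J$ be uniform on $\{1,\dots,n\}$. Let $A_i$ indicate whether $i\ge J$, and let $C$ be the parity of $J$. This is a TAN on a chain, and bisection finds the class with $\lceil\log_2n\rceil$ observations.

A strategy that divides the values of $J$ into $r$ intervals has accuracy at most $\frac12+\frac r{2n}$. Hence a fixed order of questions needs $\Omega(n)$ observations to reach accuracy $3/4$. A rule that looks $d$ steps ahead initially sees an improvement of at most $2^{d-1}/n$. A good strategy must therefore plan long adaptive searches whose early steps say almost nothing about the class.

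### 3.1 The core algorithm

#### 3.1.1 Gaps and weights

The *gaps* of a record are the connected components left when its observed nodes are deleted from the tree. The *boundary* of a gap is the set of its observed neighbours. The *type* of a gap consists of the gap and its boundary values. A record is *closed* if each gap has at most two boundary nodes. A strategy is closed if it visits only closed records.

**Proposition 1** *Starting from a closed record, a strategy of at most $k$ observations can be imitated by a closed strategy of at most $2k$ observations, which observes every attribute that the first one does.*

**Proof.** Suppose that an unobserved node $v$ is requested, and let $G$ be its gap. If $G$ has at most one boundary node, observing $v$ keeps the record closed. Otherwise, let $z\in G$ be the node nearest to $v$ on the path between the two boundary nodes. Observing $z$ separates those nodes, so the record stays closed. If $v\ne z$, then $v$ now lies in a gap whose boundary is $\{z\}$, and it can be observed next. ■

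A *weight* is a non-negative function $W$ on records with two properties.

1. $\sum_xW(e,A_v=x)\le W(e)$ for every $e$ and every unobserved $v$.
2. If $W(e)>0$, the ratios $b(x)=W(e,A_v=x)/W(e)$ depend on $e$ only through the type of the gap containing $v$.

We use two kinds of weight. The first is

$$
W(e)=P_c(e)^{1-\theta}P_{c'}(e)^\theta,\qquad 0<\theta<1. \tag{2}
$$

Here property 1 is Hölder's inequality and property 2 is the Markov property. The second is

$$
W(e)=P_c(e)\exp\bigl(\theta D(e)\bigr),\qquad\theta>0, \tag{3}
$$

where $D(e)$ is the maximum, over the completions of $e$, of a sum of real functions of single attributes and of adjacent pairs. Observations cannot increase $D$, which gives property 1. The maximization splits over the gaps, which gives property 2.

For a strategy run from $e$, where $W(e)>0$, define its *gain* and its *load* by

$$
\gamma=1-\sum_{f\text{ final}}\frac{W(f)}{W(e)},\qquad
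\lambda=\sum_{f\text{ not final}}\frac{W(f)}{W(e)}.
$$

The sums range over the records of its decision tree. By property 1, the total weight at a given depth does not increase with the depth. In particular, a strategy of at most $k$ observations has load at most $k$. Also by property 1, refining the final records cannot decrease the gain.

#### 3.1.2 Algorithm

Fix a weight and an integer $M\ge1$, and consider types with at most two boundary nodes. A node $v$ in a gap of type $\tau$ is *admissible* if observing it leaves only gaps with at most two boundary nodes. Let $\mathrm{ch}(\tau,v,x)$ be the set of types of the new gaps when $A_v=x$.

For $B=0,\dots,M$, define by induction on the size of the gap

$$
g(\tau,v,B)=1-\sum_xb(x)\prod_{\tau'\in\mathrm{ch}(\tau,v,x)}\bigl(1-p(\tau',B)\bigr), \tag{4}
$$

$$
p(\tau,B)=\max\bigl\{g(\tau,v,B') : v\text{ admissible},\ 0\le B'<B,\ (B-B')\,g(\tau,v,B')\ge1\bigr\}. \tag{5}
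$$

Terms with $b(x)=0$ are omitted, and an empty maximum is zero. All the values lie in $[0,1]$, and $p(\tau,B)$ is non-decreasing in $B$.

The number $B$ is the load allowed per unit of gain. The constraint in (5) reserves enough of that allowance to pay for observing $v$. Each new gap receives the whole remaining allowance $B'$. No budget is divided among the gaps, and only one quantity has to be maximized.

The procedure $\mathrm{Explore}(\tau,B)$ works as follows.

1. If $p(\tau,B)=0$, return.
2. Take $v$ and $B'$ attaining the maximum in (5), and observe $A_v=x$.
3. Call $\mathrm{Explore}(\tau',B')$ for each $\tau'\in\mathrm{ch}(\tau,v,x)$ in turn.

The whole exploration stops if the weight becomes zero. For a closed record $e$ of positive weight, put

$$
p(e)=1-\prod_{\tau}\bigl(1-p(\tau,M)\bigr),
$$

where the product is over the gaps of $e$.

**Proposition 2** *Call $\mathrm{Explore}(\tau,M)$ on the gaps of $e$ in turn, and interrupt it after $2M$ observations. This is a closed strategy with gain at least $p(e)/2$.*

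**Proof.** The strategy is closed because it observes only admissible nodes.

Suppose that distinct gaps are explored in turn, with gains $\gamma_j$ and loads $\lambda_j\le B\gamma_j$. By property 2, the combined gain is $\Gamma=1-\prod_j(1-\gamma_j)$, and the combined load is

$$
\sum_j\lambda_j\prod_{i<j}(1-\gamma_i)\le B\,\Gamma. \tag{6}
$$

We show by induction that $\mathrm{Explore}(\tau,B)$ has gain $\gamma\ge p(\tau,B)$ and load $\lambda\le B\gamma$. This is clear when $p(\tau,B)=0$. Otherwise, let $\Gamma_x$ be the combined gain of step 3 after the outcome $x$. The induction hypothesis gives

$$
\gamma=1-\sum_xb(x)(1-\Gamma_x)\ge g(\tau,v,B')=p(\tau,B),
$$

and hence $(B-B')\gamma\ge1$. Since $\sum_xb(x)\le1$, we also have $\sum_xb(x)\Gamma_x\le\gamma$. By (6),

$$
\lambda\le1+B'\sum_xb(x)\Gamma_x\le(B-B')\gamma+B'\gamma=B\gamma.
$$

Applying (6) once more, the uninterrupted strategy has gain $\Gamma\ge p(e)$ and load at most $M\Gamma$. Let $w_j$ be the total weight, relative to $W(e)$, of its non-final records at depth $j$. The $w_j$ are non-increasing and sum to the load, so $w_{2M}\le\Gamma/2$. The interruption reduces the gain by at most $w_{2M}$. ■

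Explore is depth-first, whereas a general strategy may move back and forth between gaps and let the outcomes in one govern its actions in another. The next proposition limits the benefit of doing so.

**Proposition 3** *Let $e$ be a closed record of positive weight. Every strategy making at most $k$ observations from $e$ has gain at most*

$$
p(e)+\frac{2k\,(2+\ln M)}M .
$$

**Proof.** Fix a type $\tau$ and an admissible $v$, and abbreviate (4) and (5) by $g(B)$ and $p(B)$. Let $0<u\le1$, and let $B_u$ be the least $B$ with $g(B)\ge u$, if there is one. By (5), $p(B)\ge u$ whenever $B\ge B_u+\lceil1/u\rceil$. Thus at most $\lceil1/u\rceil$ values of $B$ satisfy $p(B)<u\le g(B)$. Integrating over $u$,

$$
\sum_{B=0}^{M-1}\bigl(g(B)-p(B)\bigr)^+\le\int_0^1\min\{M,\lceil1/u\rceil\}\,du=1+\sum_{j=1}^{M-1}\frac1j\le2+\ln M. \tag{7}
$$

For a closed record $f$ of positive weight, define

$$
\Psi(f)=\sum_{B=0}^{M-1}\ \prod_{\tau'\text{ gap of }f}\bigl(1-p(\tau',B)\bigr).
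$$

Suppose that a closed strategy at $f$ observes $v$, in a gap of type $\tau$. Let $R(B)\in[0,1]$ be the product of the factors of the other gaps. By (4) and (7),

$$
\Psi(f)-\sum_xb(x)\Psi(f,A_v=x)=\sum_{B=0}^{M-1}R(B)\bigl(g(B)-p(B)\bigr)\le2+\ln M. \tag{8}
$$

By Proposition 1, the given strategy can be replaced by a closed one with load at most $2k$ and with gain $\gamma$ at least as large. Multiply (8) by $W(f)/W(e)$ and sum over its non-final records. The sum telescopes to

$$
\Psi(e)-\sum_{f\text{ final}}\frac{W(f)}{W(e)}\Psi(f)\le2k(2+\ln M).
$$

Now $\Psi(f)\le M$, while $\Psi(e)\ge M(1-p(e))$ by monotonicity in $B$. The left side is therefore at least $M(\gamma-p(e))$. ■

For an integer $k\ge1$ and $0<\zeta\le1$, take the least $M$ with $2\min(k,n)(2+\ln M)\le\zeta M$. We call the strategy of Proposition 2 the *$(k,\zeta)$-probe*, and $p(e)$ its *value*. In summary:

- it makes $O\bigl(\frac k\zeta\log\frac{2\min(k,n)}\zeta\bigr)$ observations and ends at a closed record;
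- its gain is at least half its value;
- its value is at least $\gamma-\zeta$, where $\gamma$ is the gain of any strategy of at most $k$ observations.

### 3.2 Computational complexity

A gap with at most two boundary nodes is determined by the edges that enter it, so there are $O(n^2q^2)$ types. For each type and node, the ratios $b(x)$ for (2) and (3) come from sum-product and max-sum propagation in the gap, in time $O(nq^2)$. Evaluating (4) and (5) directly gives an overall bound of $O(n^4q^4M^2)$.

The tables need little precision. Rounding each $g$ down to a multiple of $1/M$ leaves Proposition 2 unchanged and adds at most $1$ to the right side of (8).

## 4 Classifying with few observations

The strategies below start from the empty record and work in *rounds*, each of which runs one probe.

### 4.1 Arbitrary losses

The first result compares experiments in the sense of Le Cam [15].

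**Theorem 1** *Given a TAN, an integer $k\ge1$ and $0<\varepsilon\le1$, there is a strategy that runs in time polynomial in the size of the TAN and $1/\varepsilon$, makes*

$$
O\bigl(m^2\varepsilon^{-4}\,k\log(2k/\varepsilon)\bigr)
$$

*observations, and has the following property. For every strategy $\sigma$ of at most $k$ observations, a randomized function of these observations reproduces the distribution of the final record of $\sigma$ within total variation $\varepsilon$, under every $P_c$ simultaneously.*

**Proof.** Let $W_{cc'}=\sqrt{P_cP_{c'}}$, and let $p_{cc'}$ be the value of its $(k,\varepsilon^2/4)$-probe, taken as zero where the weight vanishes. Put

$$
\Delta(e)=\max_{c\ne c'}W_{cc'}(e)\,p_{cc'}(e).
$$

The strategy performs $R=\lceil4m^2/\varepsilon^2\rceil$ rounds. Each runs the probe attaining this maximum, or does nothing if the maximum is zero.

Let $\mathcal E_r$ be the set of possible records after $r$ rounds, and put

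$$
\Phi_r=\sum_{e\in\mathcal E_r}\sum_{c<c'}W_{cc'}(e).
$$

Then $\Phi_0\le m^2/2$. By property 1 and Proposition 2, $\Phi_r-\Phi_{r+1}\ge\frac12\sum_{e\in\mathcal E_r}\Delta(e)$. Hence

$$
\frac1R\sum_{r=0}^{R-1}\sum_{e\in\mathcal E_r}\Delta(e)\le\frac{m^2}R\le\frac{\varepsilon^2}4. \tag{9}
$$

To simulate $\sigma$, draw $r$ uniformly from $\{0,\dots,R-1\}$ and take the record $e$ reached after $r$ rounds. Let $\hat c$ maximize $P_{\hat c}(e)$. Complete $e$ at random according to $P_{\hat c}(\cdot\mid e)$, and run $\sigma$ on the result.

Fix the true class $c$ and a record $e$ with $P_c(e)>0$. If $\hat c=c$, the simulation is exact and we set $\gamma_e=0$. Otherwise, let $\gamma_e$ be the gain of $\sigma$ from $e$ for the weight $W_{c\hat c}$. Then $1-\gamma_e$ is the Hellinger affinity between the true and simulated continuations, so their total variation distance is at most $\sqrt{2\gamma_e}$.

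When $\hat c\neq c$, we have $P_c(e)\le W_{c\hat c}(e)$ and $\gamma_e\le p_{c\hat c}(e)+\varepsilon^2/4$. In both cases, therefore,

$$
P_c(e)\gamma_e\le\Delta(e)+P_c(e)\,\varepsilon^2/4.
$$

By (9), the mean of $\gamma_e$ under $P_c$ is at most $\varepsilon^2/2$. By Jensen's inequality, the mean of $\sqrt{2\gamma_e}$ is at most $\varepsilon$. ■

Take any loss with values in $[0,1]$, including a loss for set-valued answers. Every decision rule based on $k$ adaptive observations is then matched within $\varepsilon$ under each class. Its upper expected loss is thus matched within $\varepsilon$ for every credal set $\mathcal P_C$.

### 4.2 Small error probabilities

Theorem 1 is expensive when the error to be matched is tiny. Varying the exponent in (2) reduces the dependence on that error to a double logarithm.

From now on, rounds are grouped into *phases* $j=0,1,\dots$. A phase either ends the strategy or is *abandoned* in favour of the next, and $u_j$ is the probability of entering phase $j$. We use two elementary facts.

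(a) If each round lowers a potential with values in $[0,\Phi_{\max}]$ by at least $d$ in conditional expectation, a phase has at most $\Phi_{\max}/d$ rounds on average, from any starting record.

(b) The records at which a given phase is abandoned are disjoint events. For any event $H$, those with $P(H\mid e)>\beta$ therefore have total probability at most $P(H)/\beta$.

**Theorem 2** *Let a TAN, an integer $k\ge1$ and $0<\delta\le1/16$ be given, and put $K=\lceil\log_2(1/\delta)\rceil$. Suppose that some strategy makes at most $k$ observations on average and then misclassifies with probability at most $\delta$. For each integer $h$ with $4\le h\le K$, there is a strategy, running in time polynomial in the size of the TAN and $K$, with*

$$
\text{error probability }\ O(m^2\,2^hK\delta)
\qquad\text{and}\qquad
O\bigl(m^2k\log n\,\log(2K/h)\bigr)\ \text{ observations on average.}
$$

**Proof.** Let $\sigma$ be the assumed strategy and $X$ its number of observations. Write $\pi_c=P(c\mid e)$ for the posterior at the current record, and $\mathrm{err}=1-\max_c\pi_c$.

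*The strategy.* In phase $j$, put $b=2^jk$ and $\eta=2^jK\delta$. If

$$
\mathrm{err}\le2^{h+1}m^2\eta, \tag{10}
$$

stop and answer a most probable class. This happens in phase $K$ at the latest.

Otherwise, for each $c$ with $\pi_c\ge1/(2m)$, let $c'$ be the most probable of the other classes and put

$$
y=\log_2\frac{\pi_{c'}}{2m\eta\,\pi_c}.
$$

Since $\pi_{c'}\ge\mathrm{err}/m$ and (10) fails,

$$
h<y\le\log_2(\pi_{c'}/\eta)\le K. \tag{11}
$$

Let $\theta$ be the power of two with $2\le\theta y<4$. It belongs to the set $\Theta$ of powers of two in $[2/K,4/h)$, so $\theta\le1/2$. Compute the $(b,1/8)$-probe for the weight (2). If one of these probes has value at least $1/8$, run it and repeat. If none does, abandon the phase. A probe with positive gain observes something, so there are at most $n$ rounds in all.

*Length of a phase.* Consider the potential

$$
\Phi=\sum_{c\ne c'}\sum_{\theta\in\Theta}\min\Bigl\{\pi_c,\ \frac{\pi_c^{1-\theta}\pi_{c'}^\theta}{16\,(2m\eta)^\theta}\Bigr\}\le m|\Theta|.
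$$

The posterior is a martingale and each term is concave in it, so no term increases in expectation.

For the triple $(c,c',\theta)$ used in a round, the second entry of the minimum equals $\pi_c2^{\theta y-4}\in[\pi_c/4,\pi_c)$. Its expectation after the round is its present value times $1-\gamma$, where $\gamma\ge1/16$ is the gain of the probe. Thus $\Phi$ falls by at least $1/(128m)$ in expectation. By (a), a phase has at most $128m^2|\Theta|$ rounds on average.

*Abandoning a phase.* Suppose that (10) fails at $e$, and that

$$
P(X>b\mid e)\le\tfrac1{16},\qquad P(\sigma\text{ errs}\mid e)\le\eta. \tag{12}
$$

We show that the phase continues. The failure of (10) gives $\eta\le1/16$. The classes with $\pi_c\ge1/(2m)$ have total posterior at least $1/2$. So one of them, say $c$, satisfies $P_c(F\mid e)\ge3/4$, where $F$ is the event that $\sigma$ stops within $b$ observations and answers $c$. By (11) and (12),

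$$
P_{c'}(F\mid e)\le\eta/\pi_{c'}\le2^{-y}.
$$

Run the first $b$ steps of $\sigma$ from $e$. Apply Hölder's inequality separately to the final records inside and outside $F$. The gain $\gamma$ satisfies

$$
1-\gamma\le(2^{-y})^\theta+(1/4)^{1-\theta}\le\tfrac14+\tfrac12 .
$$

The probe for $c$ thus has value at least $1/8$, as claimed. Since a phase is abandoned only where (12) fails, (b) gives

$$
u_{j+1}\le16\,P(X>2^jk)+2^{-j}/K.
$$

Using $u_0=1$ and $\sum_j2^jP(X>2^jk)\le2\,\mathbb E[X]/k\le2$, we obtain

$$
\sum_{j=0}^K2^ju_j\le67. \tag{13}
$$

By (10) and (13), the error probability is at most $67\cdot2^{h+1}m^2K\delta$. A round of phase $j$ makes $O(2^jk\log n)$ observations, and $|\Theta|=O(\log(2K/h))$. The bound on the expected cost follows from (13) as well. ■

The choice $h=4$ gives the result quoted in Section 1. Taking $h$ to be a small fixed fraction of $K$ gives error $O(m^2\delta^{1-\varepsilon})$ with $O(m^2k\log n)$ observations on average, for any fixed $\varepsilon>0$.

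Theorems 1 and 2 extend to any Bayesian network classifier whose attributes are all observable, given a tree decomposition of width $w$ of its moral graph with the class deleted. Regard each bag as one attribute with at most $q^{w+1}$ states. Given the class, the bags form a Markov tree. Every original attribute is revealed by one bag, and a bag costs at most $w+1$ observations. The bounds on the number of observations are thus multiplied by $w+1$, and the time is polynomial for fixed $w$.

### 4.3 Early credal answers

We now ask how soon the answer of a TANC on the complete instance can be known. A record *settles* the class $c'$ at level $t$ if one of the following holds.

- For some $c\ne c'$, every completion $a$ has $s_{cc'}(a)>t$.
- For every $c\ne c'$, every completion $a$ has $s_{cc'}(a)\le t$.

The first condition is dominance over all completions, as in conservative updating [5]. A strategy *certifies* $U_t$ if it stops only when all classes are settled. With two classes, this means exactly that $U_t$ is the same on all completions of its final record.

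Let $\mu$ be the smallest positive value among the lower class probabilities and the local lower and upper probabilities in (1). Put $L=\ln(1/\mu)\ge\ln2$.

**Theorem 3** *Consider a TANC with positive local upper probabilities and positive lower class probabilities, and any TAN with the same variables and tree. Let $0\le t\le1$ and $0<\omega\le1$. There is a polynomial-time strategy that, on every instance $a$, outputs a set $U$ with*

$$
U_{t-\omega}(a)\subseteq U\subseteq U_{t+\omega}(a).
$$

*Let $Y$ be its number of observations, and let $X$ be that of any strategy certifying $U_t$. Then, for every class $d$, expectations under $P_d$ satisfy*

$$
\mathbb E_d[Y]=O\Bigl(m^5\log(mn)\,\log\frac{2nL}\omega\Bigr)\cdot\mathbb E_d[X].
$$

**Proof.** Every finite term of (1) lies in $[-L,L]$. Replace each term equal to $-\infty$ by $-(n+3)L$. A score containing such a term is then at most $-3L<-1$, so no comparison with a level of at least $-1$ changes. All scores are now bounded in absolute value by $\Lambda=(n+1)(n+3)L$.

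Define the *residuals* of a record by

$$
D^+_{cc'}(e)=\max_a\bigl(t-s_{cc'}(a)\bigr),\qquad D^-_{cc'}(e)=\max_a\bigl(s_{cc'}(a)-t\bigr),
$$

where $a$ ranges over its completions. They have the form required in (3).

Call $c'$ *dropped* if $D^+_{cc'}<\omega$ for some $c$, and *kept* if $D^-_{cc'}<\omega$ for all $c\neq c'$. We stop when each class is dropped or kept, and output those that are not dropped. A dropped class is outside $U_{t-\omega}(a)$ and a kept class is inside $U_{t+\omega}(a)$, which proves the inclusions. If the empty record settles every class, we stop at once. We may therefore assume $X\ge1$.

*A strategy for one class $d$.* At a record $e$ where we cannot stop, choose a class $c'$ that is neither dropped nor kept. Its $m-1$ residuals $D^+_{cc'}$ are at least $\omega$, and so is some $D^-_{cc'}$. For each of these $m$ residuals $D$, take the weight

$$
W(f)=P_d(f)\exp\bigl(D(f)/D(e)\bigr).
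$$

In phase $j$, compute the $(2^j,1/(8m))$-probes for these weights. Run one of value at least $1/(8m)$, or abandon the phase if there is none. If a record with $P_d(e)=0$ is reached, observe all remaining attributes.

For this weight, a strategy with final record $f$ has gain

$$
\mathbb E_d\Bigl[1-\exp\Bigl(-\frac{D(e)-D(f)}{D(e)}\Bigr)\Bigm|e\Bigr], \tag{14}
$$

and the integrand is non-negative.

*Length of a phase.* Put $\varphi(D)=\ln\max\{1,3D/\omega\}$. If $D\ge\omega$ and $D'\le D$, then

$$
\varphi(D)-\varphi(D')\ge\min\{1,(D-D')/D\}.
$$

Indeed, the left side equals $\ln(D/D')$ when $D'\ge\omega/3$, and is at least $\ln3$ otherwise.

The sum of $\varphi$ over all residuals never increases, and it is at most $2m^2\ln(3(\Lambda+1)/\omega)$. By (14), a round lowers it in expectation by at least the gain of the probe, which is at least $1/(16m)$. By (a), a phase has $O(m^3\log(2nL/\omega))$ rounds on average.

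*Abandoning a phase.* Suppose that $P_d(X\le2^j\mid e)\ge1/2$. When the certifying strategy stops, $c'$ is settled, so one of the $m$ chosen residuals is at most zero. Hence its first $2^j$ steps bring some particular one of them to zero or below with probability at least $1/(2m)$. By (14), their gain for that residual exceeds $1/(4m)$, and the phase continues. By (b),

$$
u_{j+1}\le2P_d(X>2^j),\qquad\text{so}\qquad\sum_j2^ju_j=O(\mathbb E_d[X]).
$$

In particular, a phase with $2^j\ge n$ is never abandoned. A round of phase $j$ makes $O(m2^j\log(mn))$ observations. The required bound thus holds under $P_d$, with $m^4$ in place of $m^5$.

*All classes.* Run the $m$ strategies in turn, one observation at a time and each on its own record, until the first one stops. This multiplies the cost by at most $m$. ■

With $t=0$, the output is exactly that of the TANC unless some score of the instance lies within $\omega$ of zero. With $t=\omega$, no class retained by the TANC is ever discarded, and the comparison is with the cost of certifying the slightly more cautious $U_\omega$.

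Suppose that the TANC is induced as in [7], from $N$ examples with Walley's intervals [16] and hyperparameter $s\ge1$, and that every class occurs in the sample. Then the assumptions hold with $\mu\ge1/(N+s)$. For fixed $m$, and with $N+s$ and $1/\omega$ polynomial in $n$, the factor in Theorem 3 is $O(\log^2n)$. Since the bound holds for each class, it holds for every prior in $\mathcal P_C$.

## 5 Conclusions

The tree that makes incomplete instances easy to classify also makes it possible to choose their attributes well. For a fixed number of classes, and with the stated allowances in error or tolerance, the best adaptive strategy can be approached within logarithmic factors in polynomial time. Fixed orders of questions can be exponentially worse.

The logarithm in the probe comes from the harmonic sum in (7), and we have not shown that it is necessary. The assumption of equal costs enters through Proposition 1. Costs within a ratio $\rho$ of one another add a factor $\rho$, but attributes that can never be observed are not covered.

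Finally, expected costs and losses are computed from precise class-conditional distributions, although Theorems 1 and 3 allow any credal set for the class. Minimizing the upper expected cost over the local credal sets of the attributes remains open.
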